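# Sample complexity of maximum likelihood supertree reconstruction under equivalent tree distances

Claude

*Autonomous unpublished manuscript*

## Abstract

In the exponential error model, the density of a gene tree decays exponentially with its distance from the species tree. For trees with branch lengths, three standard choices are the BHV, branch-score and AGPS distances. They coincide on trees of the same topology and always agree within a factor of $\sqrt2$. We ask whether the choice affects the number of gene trees needed to reconstruct a tree on $n$ species, and show that it separates polynomial from exponential sample size. Suppose that the decay parameter is fixed and the branch lengths lie in a fixed positive interval. Under the BHV distance, the maximum likelihood supertree recovers a species tree of any shape from $n^{O(1)}$ gene trees on the full set of species. Under either of the other distances, every method needs $2^{(1-o(1))n}$ such gene trees in the worst case. In the BHV model, maximum likelihood recovers splits that occur in none of the observed gene trees.

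## 1 Introduction

Supertree methods estimate a species tree from a collection of conflicting gene trees. Steel and Rodrigo (2008) gave this task a likelihood formulation, in which errors are penalized exponentially according to a tree distance, and proved that the maximum likelihood (ML) supertree is consistent. Bryant and Steel (2009) computed the normalizing constants of the model for the Robinson–Foulds distance. Ho and Dinh (2021) extended the method to trees with branch lengths, using the geodesic distance of Billera, Holmes and Vogtmann (2001, BHV), and obtained a convergence rate.

These consistency and convergence results hold the number $n$ of species fixed. For $k$ gene trees on all species, the bound of Ho and Dinh has order $(\log k/\sqrt k)^{1/(4n-4)}$, with an unspecified constant. To halve it, one must multiply $k$ by a factor exponential in $n$. Polynomial sample sizes are known for reconstruction from sequences (Erdős et al., 1999; Roch and Sly, 2017; Dinh et al., 2018) and under the multispecies coalescent (Shekhar et al., 2018). We know of no such result for the exponential model.

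Ho and Dinh point out that their analysis also applies to the branch-score distance (Kuhner and Felsenstein, 1994) and the AGPS distance (Amenta et al., 2007). These distances are equivalent to the BHV distance with constants that do not depend on $n$. One might therefore expect the three error models to need comparable amounts of data.

In this paper, we prove that they do not. The branch-score and AGPS models carry information about a deep split only when a gene tree displays one of the competing resolutions, which is exponentially rare. The BHV distance also records which edges of two trees conflict. We show that this weaker signal determines the whole species tree from polynomially many gene trees.

## 2 Mathematical framework

All trees are unrooted and have the same $n$ species as leaves, unless stated otherwise. We identify an edge with its split. Two splits are *incompatible* if each side of one meets each side of the other. A resolved tree is binary, with $N=2n-3$ edges of positive length, pendant edges included.

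A gene tree $x$ has topology $\tau$ and branch lengths $x_f$. A candidate species tree $T$ has branch lengths $t_e$, and we also write $T$ for its edge set. The Euclidean norms of the length vectors are $|x|$ and $|T|$. For a vector $z$ and a set $V$ of edges, put $z^2(V)=\sum_{f\in V}z_f^2$.

The BHV space consists of one orthant $\mathbb R_{\ge0}^N$ for each binary topology, glued along common faces. It carries Lebesgue measure and the path metric $d_{\rm BHV}$, which is CAT(0). The other two distances are

$$d_{\rm BS}(x,T)^2=\sum_{f\in\tau\cap T}(x_f-t_f)^2+x^2(\tau\setminus T)+t^2(T\setminus\tau),$$

$$d_{\rm AGPS}(x,T)^2=\sum_{f\in\tau\cap T}(x_f-t_f)^2+\Big(\sqrt{x^2(\tau\setminus T)}+\sqrt{t^2(T\setminus\tau)}\Big)^2 .$$

They satisfy $d_{\rm BS}\le d_{\rm BHV}\le d_{\rm AGPS}\le\sqrt2\,d_{\rm BS}$ (Amenta et al., 2007).

For any of these distances $d$, the *exponential model* has density

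$$\mathcal P_T(x)=\alpha_T\exp(-\beta d(x,T))$$

on the BHV space. The branch lengths of gene trees are not truncated. We observe independent gene trees $X_1,\dots,X_k$ with density $\mathcal P_{T^*}$. As in Ho and Dinh (2021), the ML supertree $\hat T_k$ is any maximizer of

$$\ell_k(T)=\sum_{i=1}^k\log\mathcal P_T(X_i)$$

over the set $\mathcal T$ of all trees, resolved or not, whose branch lengths are at most $g_0$.

Fix $0<g_1\le g_0$ and $0<\epsilon\le1/2$.

**Assumption 2.1 (Branch lengths).** The species tree $T^*\in\mathcal T$ is resolved, and its internal edges have length at least $g_1$.

**Assumption 2.2 (Noise level).** $n^{-1}\le\beta\le n^{1/2-\epsilon}$.

When $\epsilon<1/2$, the second assumption covers every fixed $\beta>0$ once $n$ is large. Throughout, $n$ is sufficiently large, and $C$ denotes a constant that may change from line to line. Both depend only on $g_0,g_1,\epsilon$. We put $\sigma=\sqrt N/\beta\ge n^\epsilon$, which is the scale of the branch lengths of a gene tree.

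**Remark 2.1.** For each of the three distances, a split $e$ whose smaller side has $j$ species satisfies

$$\mathcal P_T(e\text{ is an edge of }X)\le 2N\,e^{2\beta|T|}\binom nj^{-1},\qquad\text{where } \beta|T|\le Cn^{1-\epsilon}.\tag{1}$$

*Proof.* We have $\big|d(x,T)-|x|\big|\le|T|$. Hence $\mathcal P_T$ is at most $e^{2\beta|T|}$ times the probability density proportional to $e^{-\beta|x|}$. Under that density, all $j$-sets of species are equally likely to be among the $2N$ sides of edges. ∎

**Theorem 1.** *Let $d=d_{\rm BHV}$. Under Assumptions 2.1 and 2.2, for all $k\ge1$ and $\delta\in(0,1)$,*

$$d(\hat T_k,T^*)\le n^C\left(\frac{\log(2k/\delta)}{k}\right)^{1/2}$$

*with probability at least $1-\delta$. In particular, $n^C\log(2/\delta)$ gene trees suffice to recover the topology of $T^*$.*

Theorem 2 in Section 4 shows that the other two distances require $2^{(1-o(1))n}$ gene trees under the same assumptions. Combining Theorem 1 with (1) and $\binom nj\ge2^j$ gives the following.

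**Corollary 1.** *Let $d=d_{\rm BHV}$ and $k=\lceil n^C\rceil$ for a sufficiently large constant $C$. With probability tending to one, $\hat T_k$ has the topology of $T^*$, although no gene tree contains any split of $T^*$ with at least $n^{1-\epsilon/2}$ species on both sides.*

Every resolved tree has such a split. Thus any consensus method that selects its splits from the input trees fails on this sample.

## 3 Convergence of the maximum likelihood supertree

In this section $d=d_{\rm BHV}$, $p=\mathcal P_{T^*}$, and $X$ has density $p$. A subscript $*$ refers to $T^*$. For species $a,b$, let $D_T(a,b)$ be the sum of $t_e^2$ over the internal edges of $T$ that separate them.

The idea of the proof is as follows. With inverse polynomial probability, two nearby species $a,b$ form a cherry of the gene tree with an unusually long stem. The geodesic to $T^*$ then exchanges that stem for exactly the edges separating $a$ and $b$, so the local slope of the density reveals $D_*(a,b)$. These numbers determine $T^*$. We construct the relevant gene trees in Section 3.2 and turn this observation into a bound on the Hellinger distance in Section 3.3.

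### 3.1 Structure of the geodesic distance

Let $T$ and $x$ be resolved. We use the description of geodesics by Owen and Provan (2011), in the form of Miller et al. (2015, Theorems 1.2 and 2.2 and Equation (8)). There are partitions $A_1,\dots,A_q$ of $T\setminus\tau$ and $B_1,\dots,B_q$ of $\tau\setminus T$ such that $A_i$ is compatible with $B_j$ for $i>j$, the ratios $r_i=\sqrt{t^2(A_i)/x^2(B_i)}>0$ are nondecreasing, and

$$d(x,T)^2=\sum_{f\in\tau\cap T}(x_f-t_f)^2+\sum_i\Big[(1+1/r_i)\,t^2(A_i)+(1+r_i)\,x^2(B_i)\Big].\tag{2}$$

Moreover, the function

$$\Phi_T(x)=\tfrac12\big(d(x,T)^2-|x|^2-|T|^2\big)$$

is continuously differentiable on the open orthant of $\tau$. Its gradient $\pi=\pi_T(x)$ is given by

$$\pi_f=-t_f\quad(f\in\tau\cap T),\qquad \pi_f=r_ix_f\quad(f\in B_i).$$

In particular, $|\pi|=|T|$ and $\Phi_T(x)=\langle\pi,x\rangle$. By the CAT(0) property, $d(\cdot,T)$ and $\Phi_T$ are convex on each closed orthant.

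For a set $V$ of splits, let $\Gamma_T(V)$ be the set of edges of $T$ incompatible with some member of $V$, and let $\rho_T(V)=t^2(\Gamma_T(V))$. For $r>0$, define

$$U_T(r,x)=\{f\in\tau\setminus T:\pi_f<rx_f\}.$$

The next lemma puts (2) in the language of polymatroids (compare Fujishige, 1980). The monotonicity argument in part (c) is that of Topkis (1978).

**Lemma 3.1.** *Let $V$ range over the subsets of $\tau\setminus T$.*

*(a) $|\Gamma_T(V)|\ge|V|$, and $\Gamma_T(f)$ is connected for each $f\in\tau\setminus T$. If the internal edges of $T$ have length at least $g_1$, then $r_1\ge g_1/\max_fx_f$.*

*(b) $\pi^2(V)\le\rho_T(V)$, with equality for $V=U_T(r,x)$.*

*(c) $U_T(r,x)$ is the smallest maximizer of $G(V)=r^2x^2(V)-\rho_T(V)$. If $x'\le x$ coordinatewise, then $U_T(r,x')\subset U_T(r,x)$.*

*Proof.* (a) The splits in $V\cup(T\setminus\Gamma_T(V))$ are distinct and pairwise compatible, so there are at most $N$ of them. The set $\Gamma_T(f)$ is the intersection of the subtrees spanned by the two sides of $f$, so it is connected. Finally, $\Gamma_T(B_1)\subset A_1$ gives $|A_1|\ge|B_1|$.

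(b) Let $z$ equal $\pi$ on $V$ and vanish elsewhere. Join $T$ to $z$ by contracting $\Gamma_T(V)$ before expanding $V$, while shrinking the remaining edges linearly. This path gives $\Phi_T(z)\le|z|\sqrt{\rho_T(V)}$. Convexity gives $\Phi_T(z)\ge\langle\pi,z\rangle=|z|^2$, and the inequality follows.

The set $U_T(r,x)$ has the form $B_1\cup\dots\cup B_j$. The edges incompatible with it lie in $A_1\cup\dots\cup A_j$, which gives the reverse inequality for this set.

(c) Put $U=U_T(r,x)$. By (b),

$$G(V)\le\sum_{f\in V}(r^2x_f^2-\pi_f^2)\le G(U),$$

and equality forces $V\supset U$. Let $G'$ and $U'$ correspond to $x'$. Since $\rho_T$ is submodular,

$$G'(U')-G'(U'\cap U)\le G(U')-G(U'\cap U)\le G(U'\cup U)-G(U)\le0.$$

Thus $U'\cap U$ maximizes $G'$, and $U'\subset U$. ∎

### 3.2 Gene trees with a long cherry

For a connected set $Q$ of internal edges of $T^*$, define

$$\mathcal B(Q)=\{f\in\tau\setminus T^*:\Gamma_*(f)\subset Q\}.$$

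By Lemma 3.1(a), $|\mathcal B(Q)|\le|Q|$. There are at most $2n9^j$ connected sets of $j$ edges, since each is traced by a walk of length $2j$.

Put $K=200$. Let $\Omega_\tau$ be the set of trees $x$ with topology $\tau$ such that

1. $N/3\le\beta d(x,T^*)\le3N$;
2. $1/(\beta n^2)\le x_f\le\sigma\sqrt{K\log n}$ for every edge $f$;
3. $x^2(\mathcal B(Q))\le K\sigma^2\max(|Q|,\log n)$ for every connected $Q$.

Write $\Omega=\bigcup_\tau\Omega_\tau$. By condition 1, for $x\in\Omega$, any tree $x'$ and any $u\ge0$,

$$d(x',T^*)^2\le d(x,T^*)^2+u\quad\Longrightarrow\quad p(x')\ge e^{-2u/\sigma^2}p(x).\tag{3}$$

We write $\mathbf 1_f$ for the unit vector of edge $f$. The triangle inequality gives

$$p(x+\theta\mathbf 1_f)\ge e^{-\beta\theta}p(x)\qquad(\theta\ge0).\tag{4}$$

**Lemma 3.2.** *For every binary topology $\tau$, we have $\mathbb P(\Omega_\tau\mid\tau)\ge1/2$. Also, $\mathbb E|X|^2\le n^C$.*

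*Proof.* As in Remark 2.1, the conditional density is at most $e^{o(n)}$ times a density under which $\beta|x|$ has the Gamma$(N,1)$ distribution. This proves the moment bound, and shows that condition 1 fails with probability $o(1)$.

By (4), the event $x_f<1/(\beta n^2)$ has $n^2$ disjoint translates, each with at least $1/e$ times its probability. Hence the lower bound in condition 2 fails with probability at most $eN/n^2$.

For the upper bounds we use a Peierls-type argument. Fix $V\subset\tau$ and $y\ge4g_0^2|V|$. Suppose that $x$ satisfies condition 1 and $x^2(V)\ge y$. Let $x'$ be obtained by halving the lengths in $V$. Since $\pi_f\ge-g_0$,

$$d(x,T^*)^2-d(x',T^*)^2\ge\tfrac34x^2(V)-g_0\sum_{f\in V}x_f\ge\tfrac12x^2(V)-g_0^2|V|\ge y/4.$$

Therefore $p(x)\le e^{-y/(24\sigma^2)}p(x')$. By a change of variables, such trees $x$ have conditional probability at most $2^{|V|}e^{-y/(24\sigma^2)}$.

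Apply this bound to the single edges and to the sets $\mathcal B(Q)$. The total is at most

$$2Nn^{-K/24}+\sum_{j\ge1}2n\,18^je^{-K\max(j,\log n)/24}=o(1).\qquad∎$$

Call two species $a,b$ a *near pair* if their path in $T^*$ has at most $L=2\log_2n+3$ edges. Fix a near pair. Let $c$ be the split that separates $\{a,b\}$ from the other species, and let $S=\Gamma_*(c)$ be the set of internal edges of the path. Note that $\rho_T(c)=D_T(a,b)$ for every $T$.

Put $h=\lfloor(\epsilon/10)\log_2n\rfloor$. If $S\neq\emptyset$, let $R$ be the union of all connected sets $Q\supset S$ of internal edges with $|Q\setminus S|\le h$. If $S=\emptyset$, let $R=\emptyset$. A topology is *good* if it contains $c$ and $\mathcal B(R)\subset\{c\}$.

**Lemma 3.3.** *The topology of $X$ is good with probability at least $1/(10n)$.*

*Proof.* We modify a tree $x\in\Omega$ so that it becomes good with almost no loss of density.

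**The modification.** Suppose that $S\ne\emptyset$. Deleting the vertices of $R$ from $T^*$ divides the species into $m=|R|+3\le L2^h+3\le n^{\epsilon/9}$ *blocks*, two of which are $\{a\}$ and $\{b\}$. Choose a set $Y$ of $w=\lceil n^{\epsilon/2}\rceil$ species, excluding $a$ and $b$, that meets every other block. We do this by growing a subtree from $R$, each time joining the nearest leaf of a subtree that hangs from it. Each step adds at most $\log_2n+1$ edges.

We obtain a set $W\supset R$ of internal edges, with $|W|\le Cn^{\epsilon/2}\log n$, such that $Y\cup\{a,b\}$ lies on one side of every internal edge outside $W$. If $S=\emptyset$, take $Y=W=\emptyset$.

First, prune $b$ from $x$ and regraft it next to $a$. Explicitly, let $f_1,\dots,f_l$ be the internal edges of the path from $b$ to $a$ in $x$. Replace $f_1$ by $c$, and move $b$ to the other side of each of $f_2,\dots,f_l$, keeping all lengths. If $l=0$, do nothing. This map $\Psi$ is isometric on each orthant. It is at most $2n$-to-one, since it preserves the topology induced on the species other than $b$.

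Second, apply a uniformly random permutation $\omega$ to the labels in $Y$, keeping each pendant length with its label. Write $x'=\omega\Psi x$, and let $f'$ be the image of the edge $f$.

The pendant edges and the edges in $(\tau\cap T^*)\setminus W$ are unchanged. Call them *fixed*. We claim that

$$\text{if }e\in T^*\setminus W\text{ is incompatible with }f',\text{ then }e\text{ is incompatible with }f.\tag{5}$$

We may assume that $e$ is internal. Then $\omega$ fixes $e$, and $e$ is compatible with $c$. For $i\ge2$, the side of $e$ containing $a$ and $b$ meets both sides of $f_i$. The other side of $e$ is unaffected by moving $b$. This proves (5).

**The loss of density.** Use the notation of (2) for $T^*$ and $x$, and put $\underline r=g_1/\max_fx_f\le r_1$. Define

- $u_e=1/r_i$ for $e\in A_i\setminus W$, and $u_e=1/\underline r$ for $e\in W$;
- $v_f=r_i$ for $f\in B_i$, and $v_f=\underline r$ for $f\in\tau\cap W$.

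By (5), $u_ev_f\ge1$ whenever $e$ and $f'$ are incompatible.

Consider the following path from $T^*$ to $x'$ on the time interval $[0,1]$. The fixed edges change linearly. Every other edge $e$ of $T^*$ shrinks linearly to zero by time $1/(1+u_e)$. Every other edge $f'$ grows linearly from time $v_f/(1+v_f)$. Incompatible edges are never present together. If $e=f'$, we add the two lengths, which can only lower the energy of the path. Hence

$$d(x',T^*)^2\le\sum_{f\text{ fixed}}(x_f-t_f^*)^2+\sum_{e\text{ not fixed}}(1+u_e)(t_e^*)^2+\sum_{f\text{ not fixed}}(1+v_f)x_f^2.$$

This exceeds (2) only through the edges of $W$, and by at most $C|W|\max_fx_f=o(\sigma^2)$ in total. By (3), $p(x')\ge p(x)/2$.

**The resulting topology.** It contains $c$, so it is good when $S=\emptyset$. Suppose that $S\ne\emptyset$. An edge in $\mathcal B(R)$ cannot divide a block, since it would then be incompatible with the edge attaching that block to $R$.

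Thus an edge in $\mathcal B(R)\setminus\{c\}$ has a side that is a union of at least two, but not all, of the blocks other than $\{a\}$ and $\{b\}$. This side meets $Y$ in a union of traces of blocks, of some size $j\in[2,w-1]$.

In $\Psi x$, the sides of edges that avoid $a$ induce a laminar family on $Y$. Fewer than $w$ of its members have size at least 2, and at most one has size $w-1$. The permutation sends a member of size $j$ to a uniformly random $j$-subset.

Put $i=\min(j,w-j,m)$. At most $(2m)^i$ of the $j$-subsets are unions of traces, whereas $\binom wj\ge(w/m)^i$. The probability that $x'$ is not good is therefore at most

$$2m^2/w+w(2m^2/w)^2=o(1).$$

Finally, for every $\omega$,

$$\mathbb P(X\text{ is good})\ge\frac1{4n}\int_\Omega\mathbf 1\{\omega\Psi x\text{ is good}\}\,p(x)\,dx.$$

Averaging over $\omega$ and using Lemma 3.2 completes the proof. ∎

We now lengthen the stem $c$. Put

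$$\zeta=\frac\epsilon{100},\qquad r_0=\frac{g_1}{4\sigma}\sqrt{\frac\zeta K},\qquad s_0=\frac{2g_0\sqrt L}{r_0}.$$

Let $S\ne\emptyset$, let $\tau$ be good, and let $x\in\Omega_\tau$ and $s\in[s_0,2s_0]$. Adding $s$ to $x_c$ increases $d(x,T^*)^2$ by at most $(x_c+s)^2+2sg_0\sqrt L\le C\sigma^2\log n$. By (3),

$$p(x+s\mathbf 1_c)\ge n^{-C}p(x).\tag{6}$$

For a set $U\subset\tau\setminus T^*$, let $Q_0,\dots,Q_J$ be the connected components of $\Gamma_*(U)$. The sets $U_j=U\cap\mathcal B(Q_j)$ partition $U$, and we call them its *clusters*.

**Lemma 3.4.** *Let $\bar x=x+s\mathbf 1_c$ be as in (6), and let $r\in[r_0,2r_0]$. Let $T$ be a resolved tree with the topology of $T^*$ and internal lengths in $[g_1/2,g_0]$. Then one cluster of $U_T(r,\bar x)$ is $U_0=\{c\}$, and all other clusters have $|Q_j|\le\log n$. Moreover,*

$$\pi_{T,c}(\bar x)=\sqrt{D_T(a,b)}.$$

*Proof.* We have $\pi_{T,c}\le\sqrt{\rho_T(c)}\le g_0\sqrt L<r\bar x_c$, so $c$ belongs to $U=U_T(r,\bar x)$. Let $U_0$ be its cluster.

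On subsets of $U$, the function $G$ of Lemma 3.1(c) is additive over clusters. Hence $G(U_0)\ge G(\{c\})$, and $G(U_j)\ge0$ for $j\ge1$. In both cases, condition 3 gives

$$\tfrac14g_1^2|Q_j\setminus S|\le r^2x^2(U_j\setminus\{c\})\le\tfrac14g_1^2\,\zeta\max(|Q_j|,\log n).$$

For $j\ge1$, this implies $|Q_j|\le\log n$. For $j=0$, it implies $|Q_0\setminus S|\le\zeta L/(1-\zeta)\le h$. Thus $Q_0\subset R$, and $U_0=\{c\}$ because $\tau$ is good.

The inequalities $\pi_T^2(U_j)\le\rho_T(U_j)$ add up to the equality $\pi_T^2(U)=\rho_T(U)$. Each is therefore an equality, and $j=0$ gives the last assertion. ∎

### 3.3 Lower bound of the Hellinger distance

For $T\in\mathcal T$, define

$$H(T)^2=\int\big(\sqrt{\mathcal P_T}-\sqrt p\big)^2,\qquad F(x)=\tfrac12\big(d(x,T)^2-d(x,T^*)^2\big).$$

We write $H=H(T)$. When $T$ is resolved, $\nabla F=\pi_T-\pi_*$.

**Lemma 3.5.** *For every resolved $T\in\mathcal T$,*

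$$\mathbb E|F(X)|\le n^CH\qquad\text{and}\qquad\mathbb E|\pi_T(X)-\pi_*(X)|\le n^C\sqrt H.$$

*Proof.* Write $d_T=d(\cdot,T)$ and $\mu=\beta^{-1}\log(\alpha_T/\alpha_*)$, and put

$$u=d_T-d_*-\mu=-\beta^{-1}\log(\mathcal P_T/p).$$

We have $|\log(\mathcal P_T/p)|\le2\beta d(T,T^*)\le n^C$. For $|y|\le M$, we also have $|y|\le(2+M)|e^{y/2}-1|$. Hence $\mathbb Eu^2\le n^CH^2$. By Cauchy–Schwarz and Lemma 3.2,

$$\mathbb E|u(d_T+d_*)|\le n^CH.$$

Let $\Delta^2$ be the forward second difference, with step $1/\beta$, in one pendant coordinate. The function $2F=(\mu+u)(d_T+d_*)$ is affine in that coordinate. Therefore

$$\mu\,\Delta^2(d_T+d_*)=-\Delta^2\big[u(d_T+d_*)\big].$$

By (4), the right side has expected absolute value at most $n^CH$. On the left, $\Delta^2d_T$ and $\Delta^2d_*$ are nonnegative by convexity.

In the chosen coordinate, $d_*$ has the form $\sqrt{(x_f-t_f^*)^2+\varrho^2}$, with second derivative $\varrho^2/d_*^3$. On $\Omega$, both $\varrho$ and $d_*$ have order $N/\beta$, so $\Delta^2d_*\ge n^{-C}$ there. It follows that $|\mu|\le n^CH$, which proves the first bound.

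Enumerate the edges of each topology, and consider any one coordinate $f$. For $0<\theta\le1/\beta$, convexity gives

$$0\le\frac{\Phi_T(x+\theta\mathbf 1_f)-\Phi_T(x)}\theta-\pi_{T,f}(x)\le\pi_{T,f}(x+\theta\mathbf 1_f)-\pi_{T,f}(x).$$

Apply (4) to the function $\pi_{T,f}+|T|$, which takes values in $[0,2|T|]$. This shows that the right side has expectation at most $4\beta\theta|T|$. The same holds for $T^*$, so

$$\mathbb E|\pi_{T,f}-\pi_{*,f}|\le n^C(H/\theta+\theta).$$

Take $\theta=\sqrt H/(2\beta)$, or let $\theta\to0$ if $H=0$, and sum over the coordinates. ∎

Lemma 3.4 does not apply to an arbitrary competitor $T$, which may have another topology and very short edges. The next lemma transfers what we know about $T^*$ to such a tree.

**Lemma 3.6.** *For every resolved $T\in\mathcal T$ and every near pair $a,b$,*

$$|D_T(a,b)-D_*(a,b)|\le n^C\sqrt H.$$

*Proof.* Both terms are at most $Ng_0^2$, so we may assume that $H\le n^{-C'}$ for a constant $C'$ of our choice. Put $\phi=|\pi_T-\pi_*|$. By Lemmas 3.3 and 3.5, some good topology $\tau$ satisfies

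$$\mathbb E[\phi\mid\tau]\le n^C\sqrt H.$$

If $S=\emptyset$, then $\pi_{*,c}\le-g_1$. At some point $\pi_{T,c}$ is then negative too, so $c\in T$ and both distances vanish. Assume from now on that $S\ne\emptyset$.

**Choice of a gene tree.** Let $\mathcal K$ be the set of vectors $v$ with the following properties:

- the entries are nonnegative integer multiples of $\sigma$, with sum at most $\sqrt K\,\sigma\log n$;
- the support lies in $\mathcal B(Q)\setminus\{c\}$ for some connected $Q$ with $|Q|\le\log n$.

There are at most $n^C$ choices of $Q$, and at most $2^{(1+\sqrt K)\log n}$ vectors for each. Hence $|\mathcal K|\le n^C$.

Write $\bar x=x+s_0\mathbf 1_c$. Shortening edges outside $T^*$ decreases the distance to $T^*$. By (6), we therefore have $p(\bar x-v)\ge n^{-C}p(x)$ whenever $x\in\Omega_\tau$, $v\in\mathcal K$, and $\bar x-v$ has positive entries. Sum $\phi(\bar x-v)$ over these $v$ and integrate over $\Omega_\tau$. We find a single $x\in\Omega_\tau$ such that

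$$\phi(\bar x-v)\le\eta:=n^C\sqrt H\quad\text{for all such }v,\text{ including }v=0.\tag{7}$$

Choose a closed interval $I\subset[r_0,2r_0]$ of length $r_0/(2N)$ containing none of the ratios $\pi_{*,f}(\bar x)/\bar x_f$. Then $U=U_*(r,\bar x)$ is the same for all $r\in I$. Let $U_0=\{c\},U_1,\dots,U_J$ be its clusters, as in Lemma 3.4.

**Removing one cluster.** For $j\ge1$, obtain $x^{(j)}$ from $\bar x$ by subtracting $\sigma\max(0,\lfloor x_f/\sigma\rfloor-1)$ from each coordinate $f\in U_j$. These coordinates now lie between $\min(x_f,\sigma)$ and $2\sigma$. Condition 3 and Cauchy–Schwarz give $\sum_{f\in U_j}x_f\le\sqrt K\,\sigma\log n$. Thus the subtracted vector belongs to $\mathcal K$, and (7) applies to $x^{(j)}$.

For $r\in I$, Lemma 3.1(c) gives $U_*(r,x^{(j)})\subset U$. The function $G$ is unchanged on the clusters other than $U_j$. For nonempty $V\subset U_j$, its new value is at most $(16r_0^2\sigma^2-g_1^2)|V|<0$. By additivity over clusters,

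$$U_*(r,x^{(j)})=U\setminus U_j\qquad\text{for all }r\in I.$$

**Comparison with $T$.** Let $r$ be the midpoint of $I$, and let $z$ be one of $\bar x,x^{(1)},\dots,x^{(J)}$. All entries of $z$ lie in $[n^{-C},n^C]$. By Lemma 3.1(a), $|\pi_{*,f}(z)|\ge n^{-C}$ for every internal edge $f$. Since $U_*(\cdot,z)$ is constant on $I$, we also have $|\pi_{*,f}(z)-rz_f|\ge n^{-C}$.

When $C'$ is large, (7) therefore implies

$$\tau\cap T=\tau\cap T^*\qquad\text{and}\qquad U_T(r,z)=U_*(r,z).$$

Apply the equality in Lemma 3.1(b) to both trees. With $\eta'=\eta(|T|+|T^*|)$, we obtain

$$|\rho_T(V)-\rho_*(V)|\le\eta'\qquad\text{for }V=U,\ U\setminus U_1,\ \dots,\ U\setminus U_J.$$

The difference $\rho_T(U)-\rho_T(U\setminus U_j)$ is the total squared length of the edges of $T$ that conflict with $U_j$ and with no other cluster. For $j\ge1$, these sets of edges are disjoint from each other and from $\Gamma_T(c)$. Since $\rho_*$ is additive over clusters,

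$$\rho_T(c)\le\rho_T(U)-\sum_{j=1}^J\big[\rho_T(U)-\rho_T(U\setminus U_j)\big]\le\rho_*(c)+(2J+1)\eta'.$$

Conversely, Lemmas 3.1(b) and 3.4 give

$$\rho_T(c)\ge\pi_{T,c}(\bar x)^2\ge\pi_{*,c}(\bar x)^2-\eta'=\rho_*(c)-\eta'.$$

Since $J\le N$, the lemma follows. ∎

A *short quartet* of an internal edge of $T^*$ consists of a nearest leaf from each of the four subtrees around that edge. Any two of its species form a near pair. Erdős et al. (1999) proved that a binary tree which resolves every short quartet in the same way as $T^*$ has the topology of $T^*$.

**Lemma 3.7.** *For every $T\in\mathcal T$, we have $d(T,T^*)\le n^CH(T)$.*

*Proof.* By continuity, we may assume that $T$ is resolved. Since $\mathcal T$ has diameter at most $2g_0\sqrt N$, we may also assume that $H$ is small enough for the bound in Lemma 3.6 to be at most $g_1^2/4$.

For a short quartet $aa'|bb'$ of an edge $e$,

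$$D_*(a,b)+D_*(a',b')-D_*(a,a')-D_*(b,b')=2(t_e^*)^2.\tag{8}$$

The corresponding expression for $D_T$ is then positive. By the four-point condition, $T$ displays $aa'|bb'$. Hence $T$ has the topology of $T^*$. Equation (8) now holds for $T$ as well, and shows that its internal lengths are at least $g_1/2$.

We can therefore apply Lemma 3.4 to both trees. Consider a near pair with $S\ne\emptyset$, a good $\tau$, and $x\in\Omega_\tau$. Along the segment $x+s\mathbf 1_c$, $s\in[s_0,2s_0]$, the derivative of $F$ is constant, and

$$s_0\Big|\sqrt{D_T(a,b)}-\sqrt{D_*(a,b)}\Big|\le|F(x+s_0\mathbf 1_c)|+|F(x+2s_0\mathbf 1_c)|.$$

These trees $x$ have total probability at least $1/(20n)$. Integrating, and using (6) and Lemma 3.5, gives

$$|D_T(a,b)-D_*(a,b)|\le n^CH.$$

For near pairs with $S=\emptyset$, both terms vanish. By (8), $|t_e-t_e^*|\le n^CH$ for every internal edge.

In a pendant coordinate $e$, the function $F$ is affine with slope $t_e^*-t_e$. A shift by $1/\beta$, together with (4) and Lemma 3.5, gives the same bound for pendant edges. The two trees lie in one orthant, so the result follows. ∎

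### 3.4 Proof of Theorem 1

We use the standard Hellinger testing argument (Le Cam, 1973). A grid in each orthant gives a net $\mathcal N\subset\mathcal T$ of mesh $1/(\beta k)$ with $\log|\mathcal N|\le Cn\log(nk)$.

The log-density is $2\beta$-Lipschitz in $T$. Hence a net point $T'$ closest to $\hat T_k$ satisfies $\ell_k(T')\ge\ell_k(T^*)-2$. For each fixed $T$, Markov's inequality gives

$$\mathbb P\big(\ell_k(T)\ge\ell_k(T^*)-2\big)\le e\Big(\int\sqrt{\mathcal P_T\,p}\Big)^k\le e^{1-kH(T)^2/2}.$$

By a union bound, with probability at least $1-\delta$,

$$H(T')^2\le\frac2k\Big(1+\log\frac{|\mathcal N|}\delta\Big).$$

Lemma 3.7 and the triangle inequality yield the stated rate.

Finally, if $d(\hat T_k,T^*)<g_1$, then $d_{\rm BS}(\hat T_k,T^*)<g_1$. In that case every internal edge of $T^*$ is present in $\hat T_k$. ∎

**Remark 3.1.** The sample may also contain $k'$ independent gene trees on arbitrary subsets $\mathscr L$ of the species, drawn from the exponential model around $T^*|_{\mathscr L}$ with $\beta_{\mathscr L}\le n$. Their Hellinger affinities are at most one, and restriction to $\mathscr L$ is $\sqrt N$-Lipschitz on each orthant. The same proof, with grids of mesh $1/(2n^2(k+k'))$, gives Theorem 1 with $\log(2(k+k')/\delta)$ in the numerator.

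## 4 Applications: the branch-score and AGPS models

We now keep the assumptions of Theorem 1 and change only the distance.

**Theorem 2.** *Let $d=d_{\rm BS}$ or $d=d_{\rm AGPS}$, let Assumption 2.2 hold, and fix $\xi>0$. There are two trees $T,T'$ with different topologies, both satisfying Assumption 2.1, with the following property. Every estimator based on $k\le2^{(1-\xi)n}$ gene trees returns the wrong topology with probability at least $1/2-o(1)$ under one of them.*

*Proof.* Choose $T$ with an edge $e$ surrounded by four subtrees whose sizes differ by at most one. Obtain $T'$ by a nearest neighbor interchange that replaces $e$ by $e'$ and keeps all branch lengths. Let $E$ be the event that the gene tree contains $e$ or $e'$.

Both splits have $n/2+O(1)$ species on each side. By (1),

$$\max\big(\mathcal P_T(E),\mathcal P_{T'}(E)\big)\le2^{-n+o(n)}.$$

Outside $E$, the gene tree shares the same edges with $T$ as with $T'$, and the unshared edges of $T$ and $T'$ have the same norm. Thus $d(x,T)=d(x,T')$ there, and the two distributions agree conditionally on the complement of $E$.

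Their total variation distance is consequently at most $2^{-n+o(n)}$. For $k$ independent observations it is at most $k2^{-n+o(n)}=o(1)$. The error probabilities of any estimator under $T$ and $T'$ therefore sum to at least $1-o(1)$. ∎

**Remark 4.1.** For fixed $\beta$, the discrete model of Steel and Rodrigo with the Robinson–Foulds distance also needs exponentially many gene trees.

*Proof.* In that model, $\mathcal P_T(\tau)$ is proportional to $\lambda^{M}$, where $\lambda=e^{2\beta}$ and $M$ is the number of internal splits shared by $\tau$ and $T$. Let $\mathbb P_0$ be the uniform distribution on topologies. Counting resolutions as in Bryant and Steel (2009), any $j$ given internal splits of $T$ occur together with probability at most $(2n-5-2j)!!/(2n-5)!!$.

Hence $\mathbb E_0\binom Mj\le1/j!$ and $\mathbb E_0\lambda^{2M}\le e^{\lambda^2}$. By Cauchy–Schwarz,

$$\mathcal P_T(E)\le\big(e^{\lambda^2}\mathbb P_0(E)\big)^{1/2}\le2^{-n/2+o(n)}.$$

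The same bound holds for $T'$, and the proof of Theorem 2 applies. ∎

## 5 Discussion and Conclusion

We have shown that equivalent distances on tree space can define error models of very different statistical difficulty. The three distances considered by Ho and Dinh (2021) can be treated alike for a fixed number of species. As that number grows, only the BHV model admits reconstruction from polynomially many complete gene trees. Theorem 2 shows that adding branch lengths to the discrete model is not enough for this. The gain comes from the way BHV geodesics match incompatible edges, which lets a single cherry carry information about a path deep inside the species tree.

Several questions remain. Our exponent $C$ is not optimized, and we make no claim about the cost of computing $\hat T_k$. The proof uses gene trees with unusually long edges, so it does not cover models that truncate their branch lengths. It also leaves open the less noisy regime in which $\beta$ has order $\sqrt n$. Finally, it would be useful to know which patterns of missing species preserve the polynomial bound when no gene tree is complete.
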